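\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[square]{natbib}
\usepackage{titlesec}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\Roman{subsection}}
\titleformat{\section}[block]{\large\scshape\centering}{\thesection.}{1em}{}
\titleformat{\subsection}[block]{\large}{\thesubsection.}{1em}{}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{exa}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proofof}[1]{\medskip\noindent{\it\textbf{Proof of #1.}}}
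\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\qedd}{\hfill$\square$\medskip}

\title{\textbf{Exact $\beta$-Mixing Criteria for Non-Gaussian Linear Processes with Regular Noise or Regular Filters}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The uniform central limit theorems of Drees and Rootz\'en [2010] for cluster functionals assume $\beta$-mixing, and G\'omez [2014] turned to weak dependence because simple linear processes can lack this property. Ibragimov and Solev [1969] determined which Gaussian sequences have it. We treat linear processes, causal or not, with non-Gaussian i.i.d.\ innovations of finite variance. Let $\omega$ be the Hellinger modulus of continuity of the innovation law, and $\tau_j$ the error of linear recovery of an innovation from a half-line of observations. Assume either a power-type scaling bound on $\omega$ or a doubling condition on $\tau_j$. Then the process is $\beta$-mixing if and only if $\sum_j\omega(\tau_j)^2<\infty$ and, at some lag, its linear past and future meet only in zero. In particular, suppose that the coefficients have exact order $j^{-\nu}$, $\nu>1$, and that the transfer function has no zero on the unit circle. Then $\beta$-mixing holds if and only if the innovations have a density whose square root has Sobolev regularity $1/(2\nu-1)$. For causal invertible filters we also give a mixing rate and apply it to cluster functionals.
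\end{abstract}

\section{Introduction}

Statistics of clusters of extremes are computed on blocks of observations, and their limit theory is simplest when these blocks can be coupled with independent ones. Absolute regularity, or $\beta$-mixing, provides such a coupling. It underlies the uniform central limit theorems (CLT) of \citet{DR}. \citet{Gomez} considers this assumption too restrictive and works with the weak dependence of \citet{DL}, at the price of obtaining only finite-dimensional convergence; see also \citet{DG}. His first family of examples is that of the linear processes
\begin{equation}\label{lin}
X_k=\sum_{j\in\ZZ}a_j\xi_{k-j},\qquad k\in\ZZ,
\end{equation}
which are weakly dependent when the variance is finite and $a_j=\mathcal O(|j|^{-\nu})$ with $\nu>1/2$. To know how restrictive $\beta$-mixing really is, one has to know which of these processes satisfy it.

For Gaussian innovations the answer is due to \citet{IS}: up to a polynomial factor, the logarithm of the spectral density must have half a derivative in $L^2$. For other innovations, the results we know are counterexamples, such as the autoregression with Bernoulli noise of \citet{Andrews}, and sufficient conditions. \citet{Mokkadem} treats ARMA processes whose noise has a density. For infinite filters, the classical conditions are those of \citet{Goro} and \citet{Withers} for strong mixing, and of \citet{PT} for $\beta$-mixing. They assume a density that is Lipschitz in $L^1$, and for coefficients of order $j^{-\nu}$ they need $\nu>3/2$ or more.

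We give a condition that is both necessary and sufficient, for non-Gaussian innovations of finite variance. It applies to every square summable filter if the noise is regular, and to every noise if the filter is regular, in the sense of (R.1) and (R.2) below. Take for instance $a_j=(1+j)^{-\nu}$ for $j\geqslant0$, with $\nu>1$. Then, for any innovation law of finite variance,
$$
(X_k)\text{ is $\beta$-mixing}\iff \xi_0\text{ has a density $p$ with }\sqrt p\in W^{1/(2\nu-1)}(\RR),
$$
where $W^s$ is the $L^2$ Sobolev space of order $s$. Thus Student innovations give a $\beta$-mixing process for all $\nu>1$, whereas uniform, exponential or Pareto innovations do so exactly when $\nu>3/2$. For innovations with finite Fisher information we obtain the non-Gaussian counterpart of the Ibragimov--Solev theorem, with no assumption on the filter. There the phase of the transfer function matters as much as its modulus.

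For sufficiency, we write the past and the future as the image of the innovations under two shears. We then use the Hellinger estimate for translates of product measures, which goes back to \citet{Kakutani} and \citet{Shepp}. Necessity is harder, since the past and the future may each involve all the innovations, and the observations in the gap are missing. We construct statistics that correlate nonlinear functions of the future with the past, and bound them uniformly in the length of the gap.

Section II contains the definitions. Section III states the criterion and its explicit forms. Section IV returns to cluster functionals, and Section V contains the proofs.

\section{Linear Processes and Absolute Regularity}

Throughout, $\xi$ and $(\xi_j)_{j\in\ZZ}$ are i.i.d.\ with law $\mu$, mean $0$ and variance $1$. The filter $(a_j)\in\ell^2(\ZZ)$ is real and nonzero, $\hat a(z)=\sum_ja_jz^j$ is its transfer function on the unit circle $\mathbb T$, and $\XX=(X_k)$ is given by (\ref{lin}). We write $x\lesssim y$ if $x\leqslant Cy$ for a constant $C$, and $x\asymp y$ if also $y\lesssim x$.

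The coefficient $\beta(n)$ is the total variation distance, with values in $[0,1]$, between the law of $((X_i)_{i\leqslant0},(X_i)_{i\geqslant n})$ and the product of its two marginals. The process is \textbf{$\beta$-mixing} if $\beta(n)\to0$.

\subsection{The Filter}

Let $H$ be the closed linear span of the $\xi_j$ in $L^2$, with norm $\|\cdot\|$. We call its elements \textbf{forms}. The orthogonal projection on a closed subspace $M$ is denoted by $\Pi_M$. Put
$$
H_k^-=\overline{\operatorname{span}}\{X_i:i\leqslant k\},\qquad H_k^+=\overline{\operatorname{span}}\{X_i:i\geqslant k\}.
$$

\begin{defi}[Recovery errors]
For $j\geqslant0$, let
$$
\tau_j^+=\dist(\xi_j,H_0^+),\qquad \tau_j^-=\dist(\xi_{-j},H_0^-),\qquad \tau_j=\max(\tau_j^+,\tau_j^-).
$$
\end{defi}

These sequences are nonincreasing and depend only on the filter. If $|\hat a|$ lies between two positive constants, they are comparable to the $\ell^2$ tails of the inverse filter.

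\subsection{The Noise}

The Hellinger distance between two laws, with densities $p_1,p_2$ relative to a common measure, is $d=\|\sqrt{p_1}-\sqrt{p_2}\|_2$. We write $d(Y,Y')$ for the distance between the laws of $Y$ and $Y'$. Recall that $d$ dominates the total variation distance, and that $d^2$ is convex and is subadditive over products.

\begin{defi}[Hellinger modulus]
For $s\geqslant0$, let $\omega(s)=\sup_{|x|\leqslant s}d(\xi,\xi+x)$.
\end{defi}

We have $\omega(0+)=0$ if and only if $\mu$ has a density. The function $\omega$ is nondecreasing and subadditive, so $\omega(us)\leqslant(1+u)\omega(s)$. Consequently $s\lesssim\omega(s)$ on $[0,1]$, and
\begin{equation}\label{om}
\EE\,\omega(|Y|)^2\leqslant4\,\omega(\|Y\|)^2\qquad\text{for }Y\in L^2.
\end{equation}

\section{The Mixing Criterion and its Explicit Forms}

The criterion consists of two conditions:
\begin{itemize}
\item[\textbf{(C.1)}] $H_0^-\cap H_n^+=\{0\}$ for some $n\geqslant1$.
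\item[\textbf{(C.2)}] $\sum_{j\geqslant0}\omega(\tau_j)^2<\infty$.
\end{itemize}
For its necessity we use one of two regularity assumptions. The first concerns only the noise, and the second only the filter.
\begin{itemize}
\item[\textbf{(R.1)}] There are $C,\gamma>0$ such that $\omega(us)\leqslant Cu^\gamma\omega(s)$ for all $u,s\in(0,1]$.
\item[\textbf{(R.2)}] There is $c>0$ such that $\tau_{2j}\geqslant c\,\tau_j>0$ for all $j\geqslant1$.
\end{itemize}
Assumption (R.1) holds whenever $\omega(s)\asymp s^\gamma$ on $(0,1]$ for some $\gamma>0$. This includes all laws with finite Fisher information ($\gamma=1$), the uniform, exponential and Pareto laws ($\gamma=1/2$), and the gamma laws of shape $\alpha<2$ ($\gamma=\alpha/2$). Named laws are always taken with finite variance and standardized.

\begin{theo}[Criterion for $\beta$-mixing]\label{main}\
\begin{enumerate}
\item[(i)] If $\mu$ has a density and (C.1) and (C.2) hold, then $\XX$ is $\beta$-mixing.
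\item[(ii)] If $\mu$ is not Gaussian and $\XX$ is $\beta$-mixing, then (C.1) holds and $\sum_j\tau_j^2<\infty$.
\item[(iii)] Suppose that $\mu$ is not Gaussian and that (R.1) or (R.2) holds. Then $\XX$ is $\beta$-mixing if and only if (C.1) and (C.2) hold.
\end{enumerate}
\end{theo}

\begin{rem}\rm
When neither (R.1) nor (R.2) holds, we prove only (i) and (ii), and the equivalence can fail in both directions. With Bernoulli noise, $X_k=\xi_k+\xi_{k-1}/2$ is $1$-dependent but violates (C.2). The autoregression of \citet{Andrews} satisfies (C.1) and (C.2), since $\tau_j=0$ for $j\geqslant1$, but it is not mixing.
\end{rem}

\subsection{Summable Filters}

For the usual filters, the criterion can be read on the tails $A_j=(\sum_{|i|>j}a_i^2)^{1/2}$.

\begin{coro}\label{summable}
Let $\mu$ be non-Gaussian, $\sum_j|a_j|<\infty$ and $\hat a\neq0$ on $\mathbb T$. Suppose that (R.1) holds, or that $A_{2j}\geqslant cA_j>0$ for some $c>0$ and all $j\geqslant1$. Then $\XX$ is $\beta$-mixing if and only if $\sum_j\omega(A_j)^2<\infty$.
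\end{coro}

\begin{coro}\label{sobolev}
Suppose that $A_j\asymp j^{1/2-\nu}$ for some $\nu>1$, and that $\hat a\neq0$ on $\mathbb T$. Then $\XX$ is $\beta$-mixing if and only if $\mu$ has a density $p$ with $\sqrt p\in W^{1/(2\nu-1)}(\RR)$.
\end{coro}

\begin{exa}\rm
Let $a_j=(1+j)^{-\nu}$ for $j\geqslant0$ and $a_j=0$ otherwise, with $\nu>1$. The coefficients are positive and strictly decreasing, so $\hat a$ has no zero in the closed unit disc. Corollary \ref{sobolev} gives:
\begin{center}
\begin{tabular}{ll}
\hline
Innovation law & $\XX$ is $\beta$-mixing\\
\hline
Gaussian, Laplace, Student & for all $\nu>1$\\
Uniform, exponential, Pareto & if and only if $\nu>3/2$\\
Gamma of shape $\alpha<2$ & if and only if $\nu>1/2+1/\alpha$\\
Any law with a singular component & for no $\nu$\\
\hline
\end{tabular}
\end{center}
\end{exa}

\begin{rem}\rm
The bound stated in Theorem 1 of the preprint \citep{Heinrichs} would give $\beta$-mixing in this example for all $\nu>1$, as soon as $p'$ is integrable. This conflicts with the gamma case $1<\alpha<2$. The proof of Proposition 2 in that preprint yields weights $1/w_m$ where its statement has $w_m$.
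\end{rem}

\subsection{Arbitrary Filters}

Let $W^{1/2}(\mathbb T)$ be the space of complex functions $\sum_jc_jz^j$ with $\sum_j|j||c_j|^2<\infty$.

\begin{coro}\label{cepstrum}
Let $\mu$ be non-Gaussian with finite Fisher information. Then $\XX$ is $\beta$-mixing if and only if
\begin{equation}\label{form}
\hat a(z)=z^\kappa Q(z)e^{c(z)}\qquad\text{a.e.\ on }\mathbb T,
\end{equation}
where $\kappa\in\ZZ$, $Q$ is a polynomial with all its zeros on $\mathbb T$, and $c\in W^{1/2}(\mathbb T)$. Condition (\ref{form}) is necessary for $\beta$-mixing under every non-Gaussian $\mu$.
\end{coro}

In the Gaussian case the condition bears only on $|\hat a|$. For instance, let $|\hat a|=1$ with $\sum_j|j|a_j^2=\infty$. Gaussian innovations then give an i.i.d.\ sequence, while no other law $\mu$ gives a $\beta$-mixing one. So the Gaussian law has to be excluded in Theorem \ref{main}(ii) and (iii). This is related to the known fact that non-Gaussian noise makes the phase of a filter identifiable \citep{LR}.

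\section{Application: Empirical Processes of Cluster Functionals}

To apply the results of \citet{DR} we need a rate. It is easily obtained for causal invertible filters.

\begin{prop}\label{rate}
Suppose that $a_j=0$ for $j<0$, that $a_j=\mathcal O(j^{-\nu})$ with $\nu>1$, and that $\hat a$ has no zero in the closed unit disc. If $\omega(s)\lesssim s^\gamma$ and $q:=\gamma(\nu-1/2)-1/2>0$, then $\beta(n)=\mathcal O(n^{-q})$.
\end{prop}

By Corollary \ref{summable}, the condition $q>0$ cannot be relaxed when $\omega(s)\asymp s^\gamma$ near zero and $|a_j|\asymp j^{-\nu}$.

Consider the excesses $X_{n,i}=((X_i-u_n)/c_n)_+$, where $c_n>0$, and let $v_n=\PP\{X_{n,1}\neq0\}$. Let $Y_{n,j}$ be the $j$-th block of $r_n$ consecutive excesses. A cluster functional is a measurable function of a block that vanishes on null blocks and is unchanged when leading or trailing zeros are deleted. Put
$$
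Z_n(f)=\frac1{\sqrt{nv_n}}\sum_{j=1}^{\lfloor n/r_n\rfloor}\big(f(Y_{n,j})-\EE f(Y_{n,j})\big).
$$

\begin{coro}\label{clt}
In the setting of Proposition \ref{rate}, let $r_nv_n\to0$, $nv_n\to\infty$ and $n=o(r_n^{1+q})$. Let $\mathcal F$ be a uniformly bounded class of cluster functionals such that:
\begin{enumerate}
\item[(a)] $(r_nv_n)^{-1}\Cov(f(Y_{n,1}),g(Y_{n,1}))\to c(f,g)$ for all $f,g\in\mathcal F$;
\item[(b)] for each $\epsilon>0$, $\mathcal F$ has a partition into $N(\epsilon)$ sets $\mathcal G$ that satisfy
$$\EE^*\sup_{f,g\in\mathcal G}(f(Y_{n,1})-g(Y_{n,1}))^2\leqslant\epsilon^2r_nv_n\quad\text{for all }n,$$
where $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$.
\end{enumerate}
Then $Z_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a centered Gaussian process with covariance $c$.
\end{coro}

If the Fisher information is finite, then $1+q=\nu$. Admissible block lengths then exist for every $\nu>1$, provided that $n^{-1}\ll v_n\ll n^{-1/\nu}$. For the processes that are not $\beta$-mixing, our results show that this route is closed; they do not show that the CLT fails.

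\section{Proofs}

Let $G_-$ and $G_+$ be the closed spans of $(\xi_j)_{j\leqslant0}$ and $(\xi_j)_{j>0}$. We abbreviate Hilbert--Schmidt to HS.

\begin{lem}\label{geometry}
If (C.1) holds and $\sum_j\tau_j^2<\infty$, then
\begin{equation}\label{HS}
\sum_{j>0}\|\Pi_{H_0^-}\xi_j\|^2<\infty,\qquad\sum_{j\leqslant0}\|\Pi_{H_0^+}\xi_j\|^2<\infty.
\end{equation}
Whenever (\ref{HS}) holds, the norms of $\Pi_{G_+}$ on $H^-_{-n}$ and of $\Pi_{G_-}$ on $H^+_n$ tend to $0$.
\end{lem}

\pf Take $n$ from (C.1), and put $\mathsf T_-=\Pi_{H_0^-}\Pi_{G_-}$ and $\mathsf T_+=\Pi_{H_n^+}\Pi_{G_+}$. Evaluating on the basis $(\xi_j)$ shows that $\mathsf T_\pm-\Pi_{G_\pm}$ are HS. So $\mathsf T_-+\mathsf T_+$ is Fredholm, and $(\mathsf T_-+\mathsf T_+)\mathsf R=I-\mathsf F$ with $\mathsf R$ bounded and $\mathsf F$ of finite rank.

For $y\in H_0^-\cap\ker\mathsf F$, the vector $\mathsf T_+\mathsf Ry=y-\mathsf T_-\mathsf Ry$ lies in $H_0^-\cap H_n^+$ and thus vanishes. Hence
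$$\Pi_{G_+}y=\Pi_{G_+}(\mathsf T_--\Pi_{G_-})\mathsf Ry.$$
So $\Pi_{G_+}$ is HS on a closed subspace of finite codimension in $H_0^-$, and therefore on $H_0^-$. This is the first half of (\ref{HS}). In the same way $\Pi_{G_-}$ is HS on $H_n^+$, hence on $H_0^+$. Finally, by stationarity, the squared HS norms on $H_{-n}^-$ and $H_n^+$ are tails of the series (\ref{HS}).\qedd

\proofof{Theorem \ref{main}(i)}
{\it Step 1: two shears.} Since $s\lesssim\omega(s)$, Lemma \ref{geometry} applies. Fix $n$ such that both norms in that lemma are at most $1/3$. Then $H^-_{-n}$ is the graph of an operator of norm at most $1/2$ from a closed subspace of $G_-$ into $G_+$. Extend it by zero on the orthogonal complement to get $\mathsf K_-:G_-\to G_+$, and define $\mathsf K_+:G_+\to G_-$ likewise. The spaces $M_\pm=\{x+\mathsf K_\pm x:x\in G_\pm\}$ satisfy
$$H^-_{-n}\subset M_-,\qquad H_n^+\subset M_+.$$
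The operator $I+\mathsf K_-\Pi_{G_-}+\mathsf K_+\Pi_{G_+}$ is invertible and maps $G_\pm$ onto $M_\pm$. So there is a bounded projection $\mathsf Q$ of $H$ onto $M_-$ with kernel $M_+$. Set
$$
U_j=\xi_j+\mathsf K_-\xi_j\quad(j\leqslant0),\qquad V_j=\xi_j-\mathsf Q\xi_j\quad(j>0).
$$
The $U_j$ span $M_-$. The $V_j$ span $M_+$, because $H=G_++M_-$.

For $j\leqslant0$ and $y=x+\mathsf K_-x\in M_-$ we have $\|\mathsf K_-\xi_j\|\leqslant\|\xi_j-x\|+\|\mathsf K_-x\|\leqslant2\|\xi_j-y\|$. Also $\|\mathsf Q\xi_j\|\leqslant\|\mathsf Q\|\dist(\xi_j,M_+)$. Hence
$$
\|\mathsf K_-\xi_{-j}\|+\|\mathsf Q\xi_j\|\lesssim\tau_{j-n},\qquad j\geqslant n.
$$
Let $\mathcal L=\{x\in\RR^\NN:\sum_j\omega(|x_j|)^2<\infty\}$, and write $\xi_-,\xi_+$ for the two halves of the noise, viewed in $\RR^\NN$. Each $\mathsf Q\xi_j$ is a measurable function of $U$. By (\ref{om}) and (C.2), there are therefore measurable maps $u,v:\RR^\NN\to\mathcal L$ such that almost surely
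\begin{equation}\label{shears}
U=\xi_-+u(\xi_+),\qquad V=\xi_++v(U).
\end{equation}

{\it Step 2: absolute continuity.} Let $\Lambda_m$ be the product measure on $\RR^\NN$ whose first $m$ factors are standard Gaussian and whose other factors are $\mu$. Put $\Lambda=\sum_{m\geqslant1}2^{-m}\Lambda_m$. Since $\mu$ has a density, $\mu^{\otimes\NN}$ is absolutely continuous with respect to $\Lambda$.

Let $x\in\mathcal L$ and $r\geqslant m$. The translate of $\Lambda_m$ by $(x_1,\dots,x_r,0,\dots)$ is absolutely continuous with respect to $\Lambda_r$. Its total variation distance from the translate by $x$ is at most $(\sum_{j>r}\omega(|x_j|)^2)^{1/2}$. Letting $r\to\infty$, we see that the translate of $\Lambda$ by $x$ vanishes on $\Lambda$-null sets.

By Fubini's theorem, each of the maps $(x,y)\mapsto(x+u(y),y)$ and $(x,y)\mapsto(x,y+v(x))$ preserves absolute continuity with respect to $\Lambda\otimes\Lambda$. By (\ref{shears}), the law of $(U,V)$ has a density with respect to a product measure, hence also with respect to the product of its own marginals. The variables $(X_i)_{i\leqslant-n}$ are functions of $U$, and $(X_i)_{i\geqslant n}$ are functions of $V$. Therefore $\beta(2n)<1$.

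A strictly stationary sequence that is mixing in the ergodic-theoretic sense satisfies either $\beta(n)\to0$ or $\beta(n)=1$ for all $n$; see \citet{Berbee} and \citet[Section 4]{Bradley}. As a factor of an i.i.d.\ sequence, $\XX$ is mixing in that sense. So $\beta(n)\to0$.\qedd

We turn to necessity. The squares of the forms of norm at most $1$ are uniformly integrable. Indeed, truncating and centering the $\xi_j$ splits every such form into a part bounded in $L^4$ and a part uniformly small in $L^2$. We can thus fix $R_0\geqslant2$, depending only on $\mu$, such that $g(u)=R_0\tanh(u/R_0)$ satisfies
\begin{equation}\label{g}
\|U-g(U)\|\leqslant1/4,\qquad\EE g'(U)\geqslant1/2
\end{equation}
for all these forms $U$. Note that $|g|\leqslant R_0$ and $|g'|,|g''|\leqslant1$.

\begin{lem}\label{pairs}
Suppose that $\XX$ is $\beta$-mixing. Then (C.1) holds, $\log|\hat a|$ is integrable, and $\tau_j\to0$. Fix a large $n$, and put $\sigma_j=\tau^+_{j-n}$ for $j\geqslant n$. There are a set $J_n\subset\{j\geqslant n:0<\sigma_j\leqslant1/4\}$ and a finite number $M_n$ such that:
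\begin{enumerate}
\item[(a)] for each $i\geqslant2$, at most $M_n$ indices with $2^{-i-1}<\sigma_j\leqslant2^{-i}$ lie outside $J_n$;
\item[(b)] for $j\in J_n$ there are forms
$$V_j=\xi_j-s_jT_j\in H_n^+,\qquad U_j=\delta_j\xi_j+U_j'\in H_0^-,$$
where $T_j$ and $U'_j$ do not involve $\xi_j$, $\|T_j\|=\|U_j\|=1$, $\sigma_j\leqslant s_j\leqslant2\sigma_j$, $\EE\,T_jg(U_j')\geqslant1/4$, and $\delta_j\to0$ as $j\to\infty$.
\end{enumerate}
\end{lem}

\pf Let $\rho(n)$ be the supremum of $\EE UV$ over unit forms $U\in H_0^-$ and $V\in H_n^+$. The products $UV$ are uniformly integrable under both the joint and the product law, so $\rho(n)\to0$. This gives (C.1) and $\bigcap_kH_k^-=\{0\}$. By the Szeg\H o--Kolmogorov theorem, $\log|\hat a|$ is integrable. In particular $\hat a\neq0$ a.e., so the $X_i$ span $H$. It follows that $\tau_j\to0$ and $\|\Pi_{H_0^-}\xi_j\|\to0$.

Take $n$ with $\rho(n)\leqslant1/2$. The sum $H_0^-+H_n^+$ is closed, and its orthogonal complement $\mathcal N$ has dimension less than $n$. Put $t_j=\xi_j-\Pi_{H_n^+}\xi_j$, so that $\|t_j\|=\sigma_j$. Define
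$$J_n=\{j\geqslant n:\ 0<\sigma_j\leqslant1/4,\ \|\Pi_{\mathcal N}t_j\|\leqslant\sigma_j/2\}.$$

(a) The spaces $(H^+_{n-m})^\perp$ decrease to $\{0\}$ as $m\to\infty$. Choose $m$ such that $\Pi_{\mathcal N}$ has norm at most $1/4$ on $(H^+_{n-m})^\perp$. The component of $t_j$ in that space has norm $\sigma_{j+m}$, so
$$\|\Pi_{\mathcal N}t_j\|\leqslant\sigma_j/4+(\sigma_j^2-\sigma_{j+m}^2)^{1/2}.$$
Each index counted in (a) thus satisfies $\sigma_j^2-\sigma_{j+m}^2\geqslant4^{-i}/64$. The sum of these differences over $\{j:\sigma_j\leqslant2^{-i}\}$ is at most $m4^{-i}$. So $M_n=64m$ works.

(b) For $j\in J_n$ write $t'=t_j-\Pi_{\mathcal N}t_j=y+y'$, with $y\in H_0^-$ and $y'\in H_n^+$. Then $\|t'\|^2\geqslant\frac34\sigma_j^2$ and $\|t'\|^2\geqslant\frac34\|y\|^2$. Since $t'\perp H_n^+$, we have $\EE\,t_jy=\EE\,t'y=\|t'\|^2$. Hence $U_j=y/\|y\|$ satisfies $\EE\,t_jU_j\geqslant\frac34\sigma_j$. Its coefficient on $\xi_j$ satisfies $|\delta_j|\leqslant\|\Pi_{H_0^-}\xi_j\|\to0$.

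As $\EE\,t_j\xi_j=\sigma_j^2$, we can write $t_j=\sigma_j^2\xi_j+\sigma_j(1-\sigma_j^2)^{1/2}T_j$, where $T_j$ is a unit form not involving $\xi_j$. Take $V_j=(\xi_j-t_j)/(1-\sigma_j^2)$, so that $s_j=\sigma_j(1-\sigma_j^2)^{-1/2}$. Finally $\EE\,T_jU_j'=\EE\,T_jU_j\geqslant\frac34-\sigma_j\geqslant\frac12$, and (\ref{g}) gives $\EE\,T_jg(U_j')\geqslant\frac14$.\qedd

The next lemma is the main estimate. Its constant $\beta_0$ does not depend on $n$.

\begin{lem}\label{tests}
For each $K\geqslant1$ there is $\beta_0(K)>0$, depending only on $K$ and $\mu$, with the following property. In the setting of Lemma \ref{pairs}, let $\beta(n)<\beta_0(K)$ and $J\subset J_n$. Suppose that for $j\in J$ there are $\lambda_j\in(0,1]$ and bounded $C^1$ functions $\psi_j$ such that, for all $x\in\RR$,
\begin{gather}
|\EE\psi_j(\xi-s_jx)|\leqslant K\lambda_j^2(1+x^2),\label{T1}\\
\|\psi_j(\xi-s_jx)\|+\|s_j\psi_j'(\xi-s_jx)\|\leqslant K\lambda_j(1+|x|),\label{T2}\\
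|\delta_j|\leqslant K\lambda_j,\qquad\Cov(\psi_j(V_j),g(U_j))\geqslant\lambda_j^2/K.\label{T3}
\end{gather}
Then $\sum_{j\in J}\lambda_j^2\leqslant1$.
\end{lem}

\pf Otherwise we may pass to a finite $J$ with $1\leqslant\sum_J\lambda_j^2\leqslant2$. Let $(U_j^*)$ be built like $(U_j)$ from an independent copy of the noise, and put
$$S=\sum_{j\in J}\psi_j(V_j)g(U_j),\qquad S^*=\sum_{j\in J}\psi_j(V_j)g(U_j^*).$$
The laws of $S$ and $S^*$ are within $\beta(n)$ in total variation, and $\EE S-\EE S^*\geqslant1/K$. We show that both belong to a uniformly integrable family determined by $K$ and $\mu$. The implied constants below depend only on these.

In both sums the $j$-th term has the form $w_j=W_j(T_j,U')$, where
$$W_j(x,u)=\psi_j(\xi_j-s_jx)\,g(\delta\xi_j+u).$$
Here $\delta$ is $\delta_j$ or $0$, and $U'$ is $U_j'$ or $U_j^*$. Let $\EE_k$ denote integration over $\xi_k$ alone, and let $D_k=I-\EE_k$. Since $|g(\delta\xi_j+u)-g(u)|\leqslant|\delta\xi_j|$, assumptions (\ref{T1})--(\ref{T3}) give
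$$|\EE_jw_j|\lesssim\lambda_j^2(1+T_j^2).$$
Convex combinations of the $T_j^2$ are uniformly integrable. So the same holds for $\sum_J\EE_jw_j$.

The $D_k$ are commuting orthogonal projections of $L^2$. As in the usual bound for Skorokhod integrals, this gives
\begin{equation}\label{skor}
\Big\|\sum_{j\in J}D_jw_j\Big\|^2=\sum_{j,k\in J}\EE\big[(D_kD_jw_j)(D_jD_kw_k)\big]\leqslant\sum_{j\in J}\Big(\|w_j\|^2+\sum_{k\neq j}\|D_kw_j\|^2\Big).
\end{equation}
By (\ref{T2}), we have $\|w_j\|^2\lesssim\lambda_j^2$ and
$$
\EE_j|W_j(x,u)-W_j(x',u')|^2\lesssim\lambda_j^2(1+x^2+x'^2)\min\{1,|x-x'|^2+|u-u'|^2\}.
$$
For $k\neq j$, let $b_k$ and $c_k$ be the coefficients of $\xi_k$ in $T_j$ and $U'$, and put $T^\circ=T_j-b_k\xi_k$. Replacing $\xi_k$ by an independent copy $\xi_k'$, we obtain
$$
\|D_kw_j\|^2\lesssim\lambda_j^2\,\EE\Big[\big(1+(T^\circ)^2\big)(b_k^2+c_k^2)(\xi_k-\xi_k')^2+b_k^2(\xi_k^2+\xi_k'^2)\Big]\lesssim\lambda_j^2(b_k^2+c_k^2).
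$$
Since $\sum_k(b_k^2+c_k^2)\leqslant2$, the right side of (\ref{skor}) is bounded. This proves uniform integrability.

There is thus $R=R(K,\mu)$ such that truncation to $[-R,R]$ changes each of $\EE S$ and $\EE S^*$ by at most $1/(4K)$. Then $1/(2K)\leqslant2R\beta(n)$. This is a contradiction if $\beta_0(K)=1/(4KR)$.\qedd

\proofof{Theorem \ref{main}(ii)}
Condition (C.1) is part of Lemma \ref{pairs}. Consider the functionals $\chi\mapsto\EE\chi'(\xi)$ and $\chi\mapsto\EE\xi\chi(\xi)$ on the span of the functions $\cos tx$ and $\sin tx$, $t\in\RR$. They are linearly independent, by Stein's characterization of the normal law. Indeed, the first is nonzero, and a linear relation would force the characteristic function of $\xi$ to solve $\varphi'(t)=ct\varphi(t)$. So there are bounded functions $\chi_1,\chi_2$, with bounded derivatives of all orders, such that
$$
\EE\chi_1'(\xi)=-1,\quad\EE\xi\chi_1(\xi)=0,\qquad\EE\chi_2'(\xi)=0,\quad\EE\xi\chi_2(\xi)=1.
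$$
Subtracting constants, we may assume $\EE\chi_1(\xi)=\EE\chi_2(\xi)=0$.

For $j\in J_n$ take $\psi_j=s_j\chi_1+\delta_j\chi_2$ and $\lambda_j^2=s_j^2+\delta_j^2$, which tends to $0$. Then (\ref{T1}) and (\ref{T2}) are immediate. By Taylor's formula,
$$\psi_j(V_j)=\psi_j(\xi_j)-s_jT_j\psi_j'(\xi_j)+\mathcal O_{L^1}(\lambda_j^3).$$
The first two terms are centered. Expanding $g(U_j'+\delta_j\xi_j)$ around $U'_j$ gives
$$
\Cov(\psi_j(V_j),g(U_j))=\delta_j^2\,\EE g'(U_j')+s_j^2\,\EE\,T_jg(U_j')+\mathcal O(\lambda_j^3)\geqslant\lambda_j^2/4-\mathcal O(\lambda_j^3).
$$
So the hypotheses of Lemma \ref{tests} hold for all but finitely many $j\in J_n$, with a constant $K_0$ depending only on $\mu$. Hence, for all large $n$,
\begin{equation}\label{first}
\sum_{j\in J_n}(s_j^2+\delta_j^2)<\infty.
\end{equation}
With Lemma \ref{pairs}(a), this gives $\sum_j(\tau_j^+)^2<\infty$. Reversing time gives the same for $\tau_j^-$.\qedd

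For part (iii) we need tests that detect the roughness of $\mu$ at a given scale. Let $L_0,L_1,\dots$ be independent, with density $e^{-|x|}/2$, and independent of $\xi$. Put $\Gamma=\sum_i2^{-i}L_i$. For $k\geqslant0$ and $h=2^{-k}$, the variable $\zeta_k=\xi+h\Gamma$ has a smooth positive density $p_k$. Moreover $p_k=p_{k+1}*\pi_h$, where $\pi_h(x)=e^{-|x|/h}/(2h)$. Define
$$
\phi_k=hp_k'/p_k,\qquad e_k=\|\phi_k(\zeta_k)\|,\qquad\omega_k=\omega(2^{-k}).
$$
Since $|h\pi_h'|=\pi_h$ a.e., we have $|\phi_k|\leqslant1$ and $0<e_k\leqslant1$. Call $k$ \textbf{good} if $e_{k+1}\leqslant2e_k$. For every $k$ there is a first good index $k^*\geqslant k$, and
\begin{equation}\label{star}
e_{k^*}\geqslant2^{k^*-k}e_k.
\end{equation}

\begin{lem}\label{scales}
For every law $\mu$, we have $e_k\lesssim\omega_k\leqslant3\sum_{i\geqslant k}e_i$. If $k$ is good, the function $\Psi_k(y)=\EE\phi_k(y+h\Gamma)$ satisfies, for all $x\in\RR$,
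\begin{gather*}
\|\Psi_k(\xi-hx)\|\leqslant e_k(1+|x|),\qquad\|h\Psi_k'(\xi-hx)\|\leqslant5e_k(1+|x|),\\
|\EE\Psi_k(\xi-hx)-e_k^2x|\leqslant4e_k^2x^2.
\end{gather*}
\end{lem}

\pf We have $hp_k'(y)=\int_0^\infty(p_{k+1}(y+z)-p_{k+1}(y-z))\pi_h(z)\,dz$. By the Cauchy--Schwarz inequality,
$$
(hp_k'(y))^2\leqslant2p_k(y)\int_0^\infty\Big(\sqrt{p_{k+1}(y+z)}-\sqrt{p_{k+1}(y-z)}\Big)^2\pi_h(z)\,dz.
$$
Divide by $p_k(y)$ and integrate. Convolution does not increase $d$, so $e_k^2\leqslant\EE\,\omega(2h|L_0|)^2\lesssim\omega_k^2$.

Since $\|(\sqrt{p_k})'\|_2=e_k/(2h)$, we have
\begin{equation}\label{shift}
d(\zeta_k,\zeta_k+hx)\leqslant e_k|x|/2.
\end{equation}
Using this at level $k+1$, together with the convexity of $d^2$, gives $d(\zeta_k,\zeta_{k+1})\leqslant\sqrt2\,e_{k+1}$. If $\sum_ie_i<\infty$, the laws of the $\zeta_i$ therefore converge for $d$, necessarily to $\mu$. Hence $\omega_k\leqslant2d(\xi,\zeta_k)+e_k/2\leqslant3\sum_{i\geqslant k}e_i$. If the series diverges, this bound is trivial.

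Now let $k$ be good. We have $h\phi_k'=h^2p_k''/p_k-\phi_k^2$ and $h^2|p_k''|\leqslant2\,\pi_h*(|\phi_{k+1}|p_{k+1})$. So $|h\phi_k'|\leqslant3$, and Jensen's inequality gives $\|h\phi_k'(\zeta_k)\|\leqslant2e_{k+1}+e_k\leqslant5e_k$. For any bounded $f$, (\ref{shift}) implies $\|f(\zeta_k-hx)\|\leqslant\|f(\zeta_k)\|+\|f\|_\infty e_k|x|/2$. Therefore
$$
\|\phi_k(\zeta_k-hx)\|\leqslant e_k(1+|x|/2),\qquad\|h\phi_k'(\zeta_k-hx)\|\leqslant e_k(5+3|x|/2).
$$
The first two bounds on $\Psi_k$ follow by Jensen's inequality.

Finally, let $F(x)=\EE\Psi_k(\xi-hx)=\int\phi_k(y)p_k(y+hx)\,dy$. Then $F(0)=0$ and
$$F'(x)=\EE[\phi_k(\zeta_k-hx)\phi_k(\zeta_k)].$$
So $F'(0)=e_k^2$, $|F'(x)|\leqslant e_k^2(1+|x|/2)$ and $|F''(x)|\leqslant e_k^2(5+3|x|/2)$. The last claim follows from the bound on $F''$ when $|x|\leqslant1$, and from the bound on $F'$ otherwise.\qedd

\proofof{Theorem \ref{main}(iii)}
Suppose that (C.1) and (C.2) hold. Under (R.1) we have $\omega(0+)=0$. Under (R.2) the same follows from (C.2), because all $\tau_j$ are positive. So $\mu$ has a density, and part (i) applies.

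Conversely, let $\XX$ be $\beta$-mixing. Condition (C.1) holds by part (ii). Put
$$N_i=\#\{j\geqslant0:2^{-i-1}<\tau_j\leqslant2^{-i}\},$$
which is finite. It suffices to prove $\sum_iN_i\omega_i^2<\infty$.

{\it Step 1: the good scales.} Fix $l_0$ with $2^{1-l_0}\leqslant1/(64R_0)$. We claim that for each integer $l\geqslant l_0$ there is a finite $M$ such that
\begin{equation}\label{key}
\sum_{k\text{ good}}e_k^2\,(N_{k+l}-M)_+<\infty.
\end{equation}
Consider the $j\in J_n$ such that $2^{-k-l-1}<\sigma_j\leqslant2^{-k-l}$ for a good $k$. For these, take $\psi_j=\Psi_k$ and $\lambda_j=e_k$. The ratio $\theta=2^ks_j$ lies in $[2^{-l-1},2^{1-l}]$. Lemma \ref{scales} gives (\ref{T1}) and (\ref{T2}) with an absolute constant. Integrating first over $\xi_j$, it also gives
$$
\Cov(\psi_j(V_j),g(U_j'))\geqslant e_k^2\theta\,\EE\,T_jg(U_j')-8R_0e_k^2\theta^2\geqslant e_k^2\theta/8.
$$
Replacing $U_j'$ by $U_j$ changes this covariance by at most $\|\psi_j(V_j)\|\,|\delta_j|\leqslant2e_k|\delta_j|$.

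The indices with $|\delta_j|\leqslant2^{-l-6}\lambda_j$ thus satisfy (\ref{T1})--(\ref{T3}) with $K=2^{l+5}$. Choose $n$ so large that $\beta(n)<\beta_0(K)$ and (\ref{first}) holds. By Lemma \ref{tests}, the sum of $\lambda_j^2$ over these indices is finite. For the other indices $\lambda_j<2^{l+6}|\delta_j|$, so their sum is finite by (\ref{first}). Lemma \ref{pairs}(a) now gives (\ref{key}) for the counts $N_i^+$ formed with $\tau^+$. Reversing time gives it for the counts $N_i^-$ formed with $\tau^-$. The claim follows from $N_i\leqslant N_i^++N_i^-$.

{\it Step 2: conclusion under (R.1).} Here $\sum_ke_k^2\lesssim\sum_k\omega_k^2<\infty$, so (\ref{key}) holds with $M=0$. Lemma \ref{scales} and (R.1) give
$$\omega_k\leqslant3\sum_{i=k}^{k+m}e_i+C2^{-\gamma m}\omega_k.$$
Fix $m$ large. Then for every $k$ some $i\in[k,k+m]$ has $\omega_k\lesssim e_i$. Since $e_{i^*}\lesssim\omega_k$, (\ref{star}) shows that $i^*-i$ is bounded. So there is $m'$ such that each interval $[k,k+m']$ contains a good $i$ with $\omega_k\lesssim e_i$. With $l_1=l_0+m'$, we get
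$$
\sum_kN_{k+l_1}\omega_{k+l_1}^2\leqslant\sum_kN_{k+l_1}\omega_k^2\lesssim\sum_{l=l_0}^{l_1}\ \sum_{i\text{ good}}e_i^2N_{i+l}<\infty.
$$

{\it Step 3: conclusion under (R.2).} Put $\overline N_k=N_0+\dots+N_k$. By (R.2), $\overline N_k\to\infty$, and there is $m$ such that $\overline N_{k+m}\geqslant2\overline N_k$ for large $k$. For these $k$ we have $\sum_{l=l_0+1}^{l_0+m}N_{k+l}\geqslant\overline N_k$. So (\ref{key}) yields $\sum_{k\text{ good}}e_k^2\overline N_k<\infty$. By (\ref{star}) and the monotonicity of $\overline N_k$, the sum over all $k$ is also finite. For large $k$, Lemma \ref{scales} gives
$$
\omega_k\overline N_k^{1/2}\lesssim\sum_{i\geqslant k}2^{-(i-k)/(2m)}\,e_i\overline N_i^{1/2}.
$$
By Young's convolution inequality, $\sum_k\omega_k^2\overline N_k<\infty$.\qedd

\proofof{Corollary \ref{summable}}
By Wiener's lemma, $1/\hat a$ has summable coefficients $b_j$, and $\xi_0=\sum_jb_jX_{-j}$. Since $|\hat a|$ lies between two positive constants, $(X_k)$ is a Riesz basis of $H$. So (C.1) holds, and $\tau_j\asymp B_j:=(\sum_{|i|>j}b_i^2)^{1/2}$. We define $A_t$ and $B_t$ by the same formulas for all real $t$.

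Choose a finitely supported sequence $c$ such that $r=\mathbf 1_{\{0\}}-c*a$ satisfies $\|r\|_1\leqslant1/2$. Then $b=c*\sum_{m\geqslant0}r^{*m}$. If $|i_1+\dots+i_m|>t$, then some $|i_l|$ exceeds $t/m$. So the $\ell^2$ tail of $r^{*m}$ beyond $t$ is at most $m2^{1-m}$ times the tail of $r$ beyond $t/m$. Hence, for some constant $D$,
\begin{equation}\label{tails}
B_j\lesssim\sum_{m\geqslant1}m2^{-m}A_{j/m-D},\qquad A_j\lesssim\sum_{m\geqslant1}m2^{-m}B_{j/m-D}.
\end{equation}
The second bound follows by exchanging $a$ and $b$.

Under (R.1), subadditivity gives $\omega(B_j)\lesssim\sum_m(m2^{-m})^\gamma\omega(A_{j/m-D})$. If $\sum_j\omega(A_j)^2<\infty$, the sequence $(\omega(A_{j/m-D}))_{j\geqslant0}$ has $\ell^2$ norm $\mathcal O(\sqrt m)$. So $\sum_j\omega(B_j)^2<\infty$. The converse is symmetric.

If instead $A_{2j}\geqslant cA_j>0$, then $A_{j/m-D}\lesssim m^\alpha A_j$ for some $\alpha$, and (\ref{tails}) gives $B_j\lesssim A_j$. In the second bound of (\ref{tails}), the terms with $m>m_0$ can then be absorbed in the left side, for a large fixed $m_0$. This leaves $A_j\lesssim B_{j/m_0-D}$, and doubling gives $A_j\lesssim B_j$. So $\tau_j\asymp A_j$ and (R.2) holds. In both cases, Theorem \ref{main}(iii) concludes the proof.\qedd

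\proofof{Corollary \ref{sobolev}}
The Cauchy--Schwarz inequality on dyadic blocks shows that $\sum_j|a_j|<\infty$. The previous proof then gives (C.1), (R.2) and $\tau_j\asymp j^{1/2-\nu}$. With $s=1/(2\nu-1)\in(0,1)$, condition (C.2) becomes
$$\int_0^1\omega(t)^2\,t^{-2s-1}\,dt<\infty.$$
This forces $\mu$ to have a density $p$. Then $\omega$ is the $L^2$ modulus of continuity of $\sqrt p$, and the displayed condition is the standard characterization of $\sqrt p\in W^s(\RR)$. For non-Gaussian $\mu$, apply Theorem \ref{main}(iii). For Gaussian $\mu$ both assertions hold, by Theorem \ref{main}(i).\qedd

\proofof{Corollary \ref{cepstrum}}
We use two known results.
\begin{enumerate}
\item If $\log|\hat a|$ is integrable and $\Pi_{H_0^+}\Pi_{H_0^-}$ is HS, then $|\hat a|=|Q|e^\varphi$, where $Q$ is a polynomial with all its zeros on $\mathbb T$ and $\varphi\in W^{1/2}(\mathbb T)$ is real. This is the analytic form of the theorem of \citet{IS}; see \citet{Peller}.
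\item A function of modulus one in $W^{1/2}(\mathbb T)$ equals $z^\kappa e^{i\vartheta}$, with $\kappa\in\ZZ$ and $\vartheta\in W^{1/2}(\mathbb T)$ real; see \citet{BBM} and \citet{Peller}.
\end{enumerate}

Complexify $H$ and identify $\xi_{-j}$ with $z^j$. Suppose that $\log|\hat a|$ is integrable, and let $h$ be an outer function with $|h|=|\hat a|$. Put $u=\hat a/h$ and $v=\hat a/\bar h$. By Beurling's theorem, $H_0^-=u\mathbb H$ and $H_0^+=v\overline{\mathbb H}$, where $\mathbb H$ is the Hardy space and the bar denotes conjugation. In terms of the Fourier coefficients $u_i$ of $u$,
$$
(\tau_j^-)^2=\sum_{i>j}|u_i|^2,\qquad\|\Pi_{H_0^-}\xi_j\|^2=\sum_{i\leqslant-j}|u_i|^2.
$$
Symmetric formulas hold for $v$. So $u$ and $v$ both lie in $W^{1/2}(\mathbb T)$ if and only if $\sum_j\tau_j^2<\infty$ and (\ref{HS}) holds.

Let $\XX$ be $\beta$-mixing, with $\mu$ non-Gaussian. By Lemma \ref{pairs}, Theorem \ref{main}(ii) and Lemma \ref{geometry}, $\log|\hat a|$ is integrable, (\ref{HS}) holds and $u\in W^{1/2}(\mathbb T)$. By (\ref{HS}), the operator $\Pi_{H_0^+}(\Pi_{G_-}+\Pi_{G_+})\Pi_{H_0^-}$ is HS. By the first result we may take $h=Qe^{\varphi+i\tilde\varphi}$, where the conjugate function $\tilde\varphi$ also lies in $W^{1/2}(\mathbb T)$. Applying the second result to $u$ gives (\ref{form}).

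Conversely, assume (\ref{form}), and take $h=Qe^{\varphi+i\tilde\varphi}$ with $\varphi=\operatorname{Re}c$. The ratio $Q/\bar Q$ is a constant times a power of $z$. So $u$ and $v$ both have the form $z^me^{i\vartheta}$ with $\vartheta\in W^{1/2}(\mathbb T)$ real. They lie in $W^{1/2}(\mathbb T)$, since this space is stable under Lipschitz maps. Hence $\sum_j\tau_j^2<\infty$ and (\ref{HS}) holds, and the last part of Lemma \ref{geometry} gives (C.1). Finite Fisher information gives $\omega(s)\lesssim s$, hence (C.2). Theorem \ref{main}(i) applies.\qedd

\proofof{Proposition \ref{rate}}
The inverse filter $b$ is causal and summable, and $B_j\lesssim(1+j)^{1/2-\nu}$ by (\ref{tails}). The variables
$$
V_j=\sum_{l=0}^{j-1}b_lX_{j-l}=\xi_j-\sum_{l\geqslant j}b_lX_{j-l},\qquad j\geqslant1,
$$
generate the same $\sigma$-field as $(X_j)_{j\geqslant1}$. Let $R_j$ be the projection of $V_j$ on the span of $(\xi_i)_{i\leqslant-n}$. The first expression for $V_j$ gives $\|R_j\|\leqslant\|b\|_1A_n$, and the second gives $\|R_j\|\leqslant\|a\|_1B_{j-1}$. So $\|R_j\|\lesssim(j+n)^{1/2-\nu}$.

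The sequence $(V_j-R_j)_j$ is independent of $(X_i)_{i\leqslant-n}$. Given $(\xi_i)_{i\leqslant0}$, the laws of $(V_j)_j$ and $(V_j-R_j)_j$ are translates of $\mu^{\otimes\NN}$. Their total variation distance is at most $(\sum_j\omega(|R_j|)^2)^{1/2}$. By (\ref{om}),
$$
\beta(n+1)\leqslant4\Big(\sum_{j\geqslant1}\omega(\|R_j\|)^2\Big)^{1/2}\lesssim\Big(\sum_{j\geqslant1}(j+n)^{-2q-1}\Big)^{1/2}\lesssim n^{-q}.
$$
\qedd

\proofof{Corollary \ref{clt}}
The assumptions imply $r_n=o(n)$. By Theorem 2.8 and Remark 2.9(i), (iii) of \citet{DR}, the conclusion holds if there is $l_n\to\infty$ with $l_n=o(r_n)$ and $\beta(l_n)n/r_n\to0$. Put $\epsilon_n=n/r_n^{1+q}$ and $l_n=\lceil r_n\epsilon_n^{1/(2q)}\rceil$. Then $l_n=o(r_n)$ and $l_n^{-q}n/r_n\leqslant\epsilon_n^{1/2}\to0$, which also forces $l_n\to\infty$. Proposition \ref{rate} completes the proof.\qedd

\end{document}
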